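\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtcolorbox{keybox}{colback=gray!10,boxrule=0pt,arc=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{From the $n$-Sided PL Condition to the Global One:\\ Coalition Thresholds in Nonconvex Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$-sided Polyak--{\L}ojasiewicz (PL) condition of Chao and Etesami requires each player's loss to be PL in that player's own variable. In a potential game, it does not make the potential PL. We ask when the PL inequality for single players, or for small coalitions, forces it for all players together. If a $C^2$ potential is $L$-smooth and $\mu$-PL for every coalition of $k$ players, the exact threshold is $\mu>(1-k/n)L$, and we find the optimal global constant. If the players interact through an arbitrary weighted network, the threshold is within a factor of $4$ of the threshold $\lambda$ for scalar quadratic games: $\mu>4\lambda$ gives the global constant $\mu-2\sqrt{\lambda\mu}$, whereas for $\mu<\lambda$ a Nash equilibrium may not exist. The square-root loss is unavoidable. On lattices, the threshold for boxes of side $m$ has order $m^{-2}$, whatever the number of players. We do not assume convexity, unique best responses, or a lower bound on the potential. Linear convergence of block coordinate descent and of a coalition best-response method follows.
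\end{abstract}

\section{Introduction}

Many nonconvex problems in learning and control are solved by agents who each control one block of the variables. The problem of one agent, or of a few neighbouring agents, is often well understood even when the joint problem is not. We study what this local knowledge implies about the whole system.

We consider $n$-player potential games. Player $i$ chooses $x_i\in\R^{d_i}$ and has loss $f_i(x)=f(x)+h_i(x_{-i})$, where $f:\R^d\to\R$ is the potential and $d=\sum_i d_i$. A point $x^\star$ is a Nash equilibrium (NE) if
\[
f(x^\star)\le f(y_i,x^\star_{-i})\qquad\text{for all } i\in[n],\ y_i\in\R^{d_i}.
\]
The most favourable nonconvex case is that of a \emph{$\rho$-PL} potential \cite{polyak,karimi}, meaning that $\rho>0$ and
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|^2\ge 2\rho\,\big(f(x)-\inf f\big)\qquad\text{for all }x\in\R^d.
\end{equation}
Then a NE exists, every NE minimizes $f$, and gradient methods converge linearly.

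Chao and Etesami \cite{chao} introduced the \emph{$n$-sided PL condition}, which asks for \eqref{eq:PL} in each block with the other blocks fixed. Their two-player potential games show how much weaker it is: a NE can be a saddle point, and random block coordinate descent (R-BCD) can converge sublinearly. Their linear rates therefore rest on further hypotheses about the whole game.

The two conditions are the ends of a scale. One concerns coalitions of size $1$, and the other the coalition of size $n$.

\begin{keybox}
\emph{When does the PL inequality for single players, or for small coalitions, imply it for all players together? How large must the coalitions be?}
\end{keybox}

For strong convexity, the corresponding question is linear algebra on one Hessian at a time. That approach is unavailable here. The PL inequality gives no lower bound on the Hessian away from minimizers, and it is not preserved under sums. We work with the gradient flow and obtain the following answers.
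\begin{itemize}
\item Under $L$-smoothness, we find the exact threshold and the optimal constant for every coalition size (Theorem~\ref{thm:dense}). In particular, an $n$-sided $\mu$-PL potential is PL if $L/\mu<n/(n-1)$, and this bound cannot be relaxed.
\item For every interaction network and every family of coalitions closed under subsets, we find the threshold up to a factor of $4$ (Theorem~\ref{thm:network}). This is our main result. Nonconvexity changes the threshold by at most this factor, although it changes the order of the loss in the constant (Proposition~\ref{prop:sqrt}).
\item Let $\Delta$ bound the total coupling of any one player. Coalitions of diameter $O(1+\sqrt{\Delta/\mu})$ suffice on planar networks and on lattices of fixed dimension. An extra factor $\log n$ suffices on every network (Section~\ref{sec:app}).
\end{itemize}

\subsection{Related Work}

\textbf{Block-wise PL conditions:} The two-sided PL condition gives linear convergence in min-max problems \cite{yang}, and the $n$-sided condition \cite{chao} carries the definition to general-sum games. Rates for block coordinate descent on multi-convex functions are derived in \cite{xu} from a {\L}ojasiewicz inequality for the joint objective. The structure of smooth PL functions is described in \cite{rebjock,boumal}. To our knowledge, no earlier work gives a threshold for passing from coalitions to the joint PL inequality.

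\medskip\noindent\textbf{Local-to-global criteria:} The closest results concern other inequalities. Otto and Reznikoff \cite{otto} derive a log-Sobolev inequality from one-site inequalities and weak coupling, and finite-volume conditions go back to Stroock and Zegarli\'nski \cite{stroock}. Chewi and Stromme \cite{chewi} identify the PL constant as a low-temperature limit of log-Sobolev constants. They also show that this requires a unique minimizer, so those criteria do not transfer to our setting. For spectral gaps of frustration-free spin chains, Knabe \cite{knabe} found a threshold of order $1/m$ for windows of length $m$, and Gosset and Mozgunov \cite{gosset} improved it to order $1/m^2$. Our lattice results are nonlinear analogues of theirs.

\medskip\noindent\textbf{Borrowed tools:} We use the parabolic weights of \cite{gosset}, the localization formula for Schr\"odinger operators \cite{cycon}, and the gradient-flow length bound of \cite{villani,karimi}. We also slice a test function by its level sets, as in Maz'ya's capacitary inequality \cite{mazya}. A related comparison of eigenvalues with mean hitting times is due to Hermon \cite{hermon}. Our algorithm is a randomized domain decomposition method; see \cite{shin} for such methods on convex quadratic network problems.

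\section{Coalitional PL Condition}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and $f^\star=\inf f$, and $\|\cdot\|$ is the Euclidean norm. For a coalition $S\subseteq[n]$, the vector $x_{-S}$ consists of the blocks outside $S$, and $\nabla_Sf=(\nabla_if)_{i\in S}$. The principal submatrix of $H$ on $S$ is $H_{SS}$. The gradient flow of $f$ is $\Phi_t$, so that $\partial_t\Phi_t(x)=-\nabla f(\Phi_t(x))$.

\subsection{Definitions and Assumptions}

Throughout, $f$ is twice continuously differentiable. We do not assume that $f^\star$ is finite or that a NE exists.

\begin{definition}[PL on a coalition]
Let $\mu>0$. The potential $f$ is \emph{$\mu$-PL on $S$} if
\[
\|\nabla_Sf(x)\|^2\ge2\mu\,\big(f(x)-f(y)\big)\qquad\text{whenever }x_{-S}=y_{-S}.
\]
A \emph{coalition family} $\cS$ is a collection of subsets of $[n]$ that contains all singletons and is closed under taking subsets. We say that $f$ is $\mu$-PL on $\cS$ if it is $\mu$-PL on every member.
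\end{definition}

The smallest coalition family gives the $n$-sided PL condition. We use two different bounds on the interaction between players.

\begin{assumption}[Smoothness]\label{as:L}
The gradient $\nabla f$ is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}[Coupling]\label{as:J}
There is a symmetric $n\times n$ matrix $J$ with nonnegative entries and zero diagonal such that, for every $i$,
\[
\|\nabla_if(x)-\nabla_if(y)\|\le\sum_jJ_{ij}\|x_j-y_j\|\qquad\text{whenever }x_i=y_i.
\]
\end{assumption}

The \emph{network} is the graph on $[n]$ with an edge wherever $J_{ij}>0$. We put $\Delta=\max_i\sum_jJ_{ij}$. Assumption~\ref{as:J} does not restrict the curvature of $f$ within a block.

Our benchmark is the class of scalar quadratic games $\frac12x^\top(D-J)x$ with $D$ diagonal. The next quantity is the most by which their local curvature can exceed their global curvature.

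\begin{definition}[Quadratic threshold]\label{def:lambda}
\[
\lambda(J,\cS)=\sup_{D\text{ diagonal}}\Big[\min_{\emptyset\ne S\in\cS}\lmin\big((D-J)_{SS}\big)-\lmin(D-J)\Big].
\]
\end{definition}

Eigenvalue interlacing gives $\lambda(J,\cS)\ge0$, and the singletons give $\lambda(J,\cS)\le\lmax(J)$. We estimate this number for several networks in Section~\ref{sec:app}. Proofs are deferred to the Appendix.

\section{Thresholds and Convergence Analysis}

We first answer the question under smoothness alone, then on a network. We then turn to algorithms.

\subsection{The exact threshold under smoothness}

\begin{keybox}
\begin{theorem}\label{thm:dense}
Let $1\le k<n$ and $0<\mu\le L$, and put
\[
\rho=\frac{n\mu-(n-k)L}{k}.
\]
Suppose that $f$ satisfies Assumption~\ref{as:L} and is $\mu$-PL on every coalition of $k$ players. If $\rho>0$, then $f$ is $\rho$-PL, and this constant is optimal. If $\rho\le0$, some quadratic game satisfies these hypotheses and has no NE.
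\end{theorem}
\end{keybox}

For two players the condition is $L/\mu<2$. The sublinear example of \cite{chao} is $(x_1+x_2)^2+\exp(-(x_1-x_2)^{-2})$. Its Hessian at the origin has diagonal entries $2$ and norm $4$, so at its equilibrium it lies exactly on this boundary.

\subsection{The threshold on an arbitrary network}

When $L/\mu$ is large, Theorem~\ref{thm:dense} requires coalitions that contain most of the players. Its extremal games couple every pair of players. Knowing the network allows much smaller coalitions.

\begin{keybox}
\begin{theorem}\label{thm:network}
Let $\cS$ be a coalition family and let $\lambda=\lambda(J,\cS)$.
\begin{itemize}
\item[(a)] If $f$ satisfies Assumption~\ref{as:J} and is $\mu$-PL on $\cS$ with $\mu>4\lambda$, then $f$ is $\rho$-PL with
\[
\rho=\mu-2\sqrt{\lambda\mu}.
\]
In particular, a NE exists and every NE minimizes $f$.
\item[(b)] If $0<\mu<\lambda$, there are two quadratic games that satisfy Assumption~\ref{as:J} and are $\mu$-PL on $\cS$, one with no NE and one with a NE at a strict saddle of $f$.
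\end{itemize}
\end{theorem}
\end{keybox}

The proof compares a point on a gradient trajectory with a deviation in which each player $i$ moves ahead along that same trajectory by an individual time $\tau_i$. Only the players with $\tau_i>0$ move, so the PL inequality of their coalition applies. After integration over the starting time, the interaction error is \emph{quadratic} in the differences $\tau_i-\tau_j$. To state this, define
\[
\cE_u(\tau)=\sum_{i<j}J_{ij}\,u_iu_j\,(\tau_i-\tau_j)^2\qquad\text{for }u\in[0,\infty)^n,\ \tau\in\R^n.
\]

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:J} hold. Fix $x$ and $N>0$ such that $\Phi_N(x)$ is defined, and put
\[
g_i=\|\nabla_if(x)\|,\qquad u_i=\Big(\int_0^N\|\nabla_if(\Phi_t(x))\|^2dt\Big)^{1/2}.
\]
Let $\tau\in[0,\infty)^n$, and suppose that $f$ is $\mu$-PL on $\{i:\tau_i>s\}$ for every $s\ge0$. Then
\begin{equation}\label{eq:key}
\sum_i\tau_i\Big(2u_i^2-\frac{g_i^2}{\mu}\Big)\le\cE_u(\tau)+\frac1\mu\sum_{i:\tau_i>0}u_i^2.
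\end{equation}
\end{lemma}

Here $\|u\|^2=f(x)-f(\Phi_N(x))$ and $\|g\|=\|\nabla f(x)\|$. The lemma thus reduces the problem to inequalities between two vectors in $\R^n$, to which Definition~\ref{def:lambda} can be applied.

The quadratic games of Definition~\ref{def:lambda} lose at most $\lambda$ in passing from the local to the global constant. The next result shows that the larger loss $\sqrt{\lambda\mu}$ does occur for general potentials.

\begin{proposition}\label{prop:sqrt}
There are constants $c,J_0>0$ such that the following holds for all $m\ge1$ and $n\ge m+2$. Some smooth potential on the $n$-cycle, with coupling $J_0$ on each edge, is $(1+c/m)$-PL on every coalition of at most $m$ players but is not $\rho$-PL for any $\rho>1$.
\end{proposition}

For these coalitions $\lambda=O(m^{-2})$ by Corollary~\ref{cor:lattice}, so the loss $c/m$ is at least a constant multiple of $\sqrt{\lambda\mu}$.

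\subsection{Convergence of random BCD and coalition best response}

R-BCD picks a uniformly random player $i$ and replaces $x_i$ by $x_i-\alpha\nabla_if(x)$. Its progress is measured in \cite{chao} by the Nash gap $F-G_F$, which in a potential game equals $\sum_i[f(x)-\min_{y_i}f(y_i,x_{-i})]$.

\begin{corollary}\label{cor:bcd}
Let Assumption~\ref{as:L} hold, and let $\rho>0$ be given by Theorem~\ref{thm:dense} or Theorem~\ref{thm:network}(a). For $0<\alpha\le1/L$, R-BCD satisfies
\[
\E\big[F(x^t)-G_F(x^t)\big]\le n\Big(1-\frac{\alpha\rho}{n}\Big)^t\big(f(x^0)-f^\star\big).
\]
\end{corollary}

Fewer rounds are needed if coalitions can respond jointly. For an integer $r\ge1$, call a random partition of $[n]$ \emph{$r$-padded} if, for each $i$, the network ball of radius $r$ around $i$ lies in a single part with probability at least $1/2$.

\begin{algorithm}[h]
\caption{Coalition Best Response (CBR)}\label{alg}
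\begin{algorithmic}
\STATE \textbf{Input:} initial point $x^0$, the law of an $r$-padded partition
\FOR{$t=0,1,\dots$}
\STATE draw a fresh partition, and freeze each player who has a neighbour in another part
\STATE in every part in parallel, minimize $f$ over its unfrozen players, holding all others at $x^t$
\STATE combine these moves to form $x^{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{keybox}
\begin{theorem}\label{thm:cbr}
Suppose that the parts of an $r$-padded partition always belong to $\cS$. Then $\lambda(J,\cS)\le\Delta/r^2$. If moreover $f$ satisfies Assumption~\ref{as:J}, is $\mu$-PL on $\cS$, and $r\ge4\sqrt{\Delta/\mu}$, then $f$ is $\mu/2$-PL and Algorithm~\ref{alg} satisfies
\[
\E\big[f(x^{t+1})-f^\star\mid x^t\big]\le0.7\,\big(f(x^t)-f^\star\big).
\]
\end{theorem}
\end{keybox}

The required radius grows only as the square root of $\Delta/\mu$. This is consistent with the impossibility of accelerating gradient methods under the PL condition \cite{yue}, since the theorem does not count the gradient evaluations made inside a coalition.

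\section{Applications}\label{sec:app}

\paragraph{Weakly coupled players:} For the $n$-sided PL condition itself, taking $D=0$ shows that $\lambda(J,\cS)=\lmax(J)$. In this case the factor $4$ can be removed, which gives the PL counterpart of the Otto--Reznikoff criterion.

\begin{corollary}\label{cor:single}
Under Assumption~\ref{as:J}, an $n$-sided $\mu$-PL potential with $\mu>\lmax(J)$ is $(\mu-\lmax(J))$-PL. The potential $\frac12x^\top(\mu I-J)x$ attains this constant.
\end{corollary}

\paragraph{Games on lattices:} Here the threshold does not depend on the number of players.

\begin{corollary}\label{cor:lattice}
Let the network be a $q$-dimensional torus of side at least $m+2$, with coupling $J_0$ on each edge. Let $\cS$ consist of the subsets of boxes of side $m$. Then
\[
\lambda(J,\cS)=2qJ_0\Big(1-\cos\frac{\pi}{m+1}\Big).
\]
For $q=1$, put $\lambda_m=12J_0/((m+1)(m+2))$. If $f$ satisfies Assumption~\ref{as:J} and is $\mu$-PL on every arc of at most $m$ players, with $\mu>\lambda_m$, then $f$ is $(\mu-\sqrt{\lambda_m\mu})$-PL.
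\end{corollary}

On cycles, the sufficient threshold $\lambda_m$ equals the necessary one for $m=1,2$, and their ratio tends to $12/\pi^2<1.22$. For a potential $\sum_i\psi(x_i,x_{i+1})$, the hypothesis consists of $m$ inequalities that do not involve $n$. Verifying them once gives a PL constant for all cycles with $n\ge m+2$.

\paragraph{Planar and general networks:} For every $r\ge1$, planar graphs have $r$-padded partitions whose parts have diameter $O(r)$ \cite{klein,rao}. All graphs on $n\ge2$ vertices have them with diameter $O(r\log n)$ \cite{bartal}. Diameters are measured in the whole graph. Theorem~\ref{thm:cbr} therefore gives the following.

\begin{corollary}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{as:J}, if $f$ is $\mu$-PL on all coalitions of diameter at most $C(1+\sqrt{\Delta/\mu})\log n$, then $f$ is $\mu/2$-PL. On planar networks the factor $\log n$ can be omitted.
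\end{corollary}

The logarithm is needed in general. There are $3$-regular graphs of girth $\Omega(\log n)$ \cite{erdos}. In such a graph, sets of diameter at most $c\log n$ induce forests, whose adjacency eigenvalues are at most $2\sqrt2$. With coupling $J_0$ on each edge, the choice $D=0$ gives $\lambda\ge(3-2\sqrt2)J_0$ for these coalitions. Theorem~\ref{thm:network}(b) then applies with $\mu=J_0/10$.

\paragraph{Two-team zero-sum games:} Suppose that one team chooses $x$ to minimize $f(x,y)$ and another chooses $y$ to maximize it. If Theorem~\ref{thm:network}(a) applies uniformly to the functions $f(\cdot,y)$ and $-f(x,\cdot)$, then $f$ satisfies the two-sided PL condition of \cite{yang}. Only the couplings within each team enter this criterion.

\section{Conclusion}

In potential games, the PL inequality for small coalitions implies the global one once its constant exceeds a threshold. We found this threshold exactly under smoothness, and exactly for single players on any network. For arbitrary networks and coalition families it lies between $\lambda$ and $4\lambda$. We do not know whether the factor $4$ can be replaced by $1$. Our proofs integrate a potential along paths, and they do not cover arbitrary general-sum games.

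\appendix
\begin{center}\Large Appendix\end{center}

\section{Technical Lemmas}

The first lemma shows that it is enough to compare each point with later points of its own trajectory.

\begin{lemma}\label{lem:flow}
Let $\rho>0$. Suppose that
\begin{equation}\label{eq:flow}
f(x)-f(\Phi_N(x))=\int_0^N\|\nabla f(\Phi_t(x))\|^2dt\le\frac{\|\nabla f(x)\|^2}{2\rho}
\end{equation}
for all $x$ and all $N>0$ for which $\Phi_N(x)$ is defined. Then $f$ is $\rho$-PL and attains its minimum. The flow exists for all $t\ge0$, and $\gamma(t)=f(\Phi_t(x))-f^\star$ satisfies, for $0\le s\le t$,
\begin{equation}\label{eq:length}
\gamma(t)\le e^{-2\rho t}\gamma(0),\qquad\|\Phi_s(x)-\Phi_t(x)\|\le\sqrt{2/\rho}\,\big(\sqrt{\gamma(s)}-\sqrt{\gamma(t)}\big).
\end{equation}
Conversely, every $\rho$-PL function satisfies \eqref{eq:flow}.
\end{lemma}

\begin{proof}
The converse is immediate. Under \eqref{eq:flow}, Cauchy--Schwarz bounds the length of a trajectory on each bounded time interval, so the flow exists for all $t\ge0$.

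The limit $\ell(x)=\lim_{t\to\infty}f(\Phi_t(x))$ is finite and constant along trajectories, and $0\le f-\ell\le\|\nabla f\|^2/(2\rho)$. For now, define $\gamma$ with $\ell(x)$ in place of $f^\star$. Then $-\gamma'=\|\nabla f(\Phi_t(x))\|^2\ge2\rho\gamma$. While $\gamma>0$, this gives $-(\sqrt{2\gamma/\rho})'\ge\|\nabla f(\Phi_t(x))\|$, and if $\gamma=0$ the trajectory is at rest. Hence \eqref{eq:length} holds. It follows that $\Phi_t(x)$ converges to a critical point $P(x)$, with
\[
\|\Phi_t(x)-P(x)\|\le e^{-\rho t}\|\nabla f(x)\|/\rho.
\]
The convergence is locally uniform, so $P$ is continuous.

It remains to prove that $\ell$ is constant. We first show that $\nabla^2f(p)\succeq0$ at every critical point $p$. Suppose that $\nabla^2f(p)v=av$ with $a<0$ and $\|v\|=1$. Apply \eqref{eq:flow} at $p+\epsilon v$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives $\int_0^Na^2e^{-2at}dt\le a^2/(2\rho)$ for all $N$, which is false.

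Now let $K$ be a line segment. The set $P(K)$ is compact and consists of critical points. So $\nabla^2f(\Phi_t(x))\succeq-(\rho/2)I$ for all $x\in K$ and all sufficiently large $t$. Gr\"onwall's inequality bounds the Jacobian of $\Phi_t$ on $K$ by $Ce^{\rho t/2}$. Since $\nabla f$ is Lipschitz on bounded sets, we also have $\|\nabla f(\Phi_t(x))\|\le Ce^{-\rho t}$ on $K$. Thus $\nabla(f\circ\Phi_t)\to0$ uniformly on $K$, and $\ell$ takes the same value at both ends of $K$. So $\ell$ is constant. Since $f\ge\ell=f\circ P$, this constant is $\min f$.
\end{proof}

Given $x$ and $N$, the \emph{stopped trajectory} $z:\R\to\R^d$ equals $x$ for $t\le0$, equals $\Phi_t(x)$ on $[0,N]$, and equals $\Phi_N(x)$ for $t\ge N$. Put $v_i(t)=\|\dot z_i(t)\|$. With $u$ as in Lemma~\ref{lem:key}, and for $t\ne0,N$,
\begin{equation}\label{eq:stopped}
\langle\nabla_if(z(t)),\dot z_i(t)\rangle=-v_i(t)^2,\qquad\int_\R v_i^2=u_i^2,\qquad\|u\|^2=f(x)-f(\Phi_N(x)).
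\end{equation}

\begin{lemma}\label{lem:tight}
Let $A,B>0$ with $AB<1$. If
\[
f(x)-f(y)\le\frac A2\|\nabla f(x)\|^2+\frac B2\|x-y\|^2\qquad\text{for all }x,y,
\]
then $f$ is $(1/A-B)$-PL.
\end{lemma}

\begin{proof}
Let $z$ be a stopped trajectory and $T=1/B$. By Cauchy--Schwarz,
\[
\|z(t)-z(t+T)\|^2\le T\big[f(z(t))-f(z(t+T))\big].
\]
The hypothesis then gives $f(z(t))-f(z(t+T))\le A\|\nabla f(z(t))\|^2$. Integrating over $t\in[-T,N]$ yields
\[
T\|u\|^2\le A\big(T\|\nabla f(x)\|^2+\|u\|^2\big).
\]
Since $A<T$, Lemma~\ref{lem:flow} shows that $f$ is PL with some positive constant.

We may assume that $f$ is not constant. Let $\rho$ be its largest PL constant, and put $\sigma=\rho/(\rho+B)$. Take any $x$ with $\gamma=f(x)-f^\star>0$. By \eqref{eq:length}, its trajectory contains a point $y$ with $f(y)-f^\star=(1-\sigma)^2\gamma$, and $\|x-y\|^2\le2\sigma^2\gamma/\rho$. Therefore
\[
\frac A2\|\nabla f(x)\|^2\ge\Big(2\sigma-\sigma^2-\frac{B\sigma^2}{\rho}\Big)\gamma=\sigma\gamma.
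\]
Maximality of $\rho$ gives $\rho\ge\sigma/A$, that is, $\rho+B\ge1/A$.
\end{proof}

\begin{lemma}\label{lem:stagger}
Let Assumption~\ref{as:J} hold, let $z$ be a stopped trajectory, and let $\tau\in[0,\infty)^n$. Define $z^\tau_i(t)=z_i(t+\tau_i)$. There is a function $\varepsilon\ge0$ with $\int_\R\varepsilon\le\frac12\cE_u(\tau)$ such that, for all $t$,
\[
f(z(t))-f(z^\tau(t))\ge\sum_i\int_0^{\tau_i}v_i(t+s)^2ds-\varepsilon(t).
\]
\end{lemma}

\begin{proof}
Join $z(t)$ to $z^\tau(t)$ by the path $w_i(s)=z_i(t+\min\{s,\tau_i\})$, $s\ge0$. Then
\[
f(z^\tau(t))-f(z(t))=\sum_i\int_0^{\tau_i}\langle\nabla_if(w(s)),\dot z_i(t+s)\rangle\,ds.
\]
For $s<\tau_i$, the points $w(s)$ and $z(t+s)$ agree in block $i$. They differ only in blocks $j$ with $\tau_j<s$, and there by at most $\int_{\tau_j}^sv_j(t+s')ds'$. By Assumption~\ref{as:J} and \eqref{eq:stopped}, the stated inequality holds with
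\[
\varepsilon(t)=\sum_{(i,j):\,\tau_j<\tau_i}J_{ij}\iint_{\tau_j<s'<s<\tau_i}v_i(t+s)\,v_j(t+s')\,ds'\,ds.
\]
Finally, $\int_\R v_i(t+s)v_j(t+s')dt\le u_iu_j$ by Cauchy--Schwarz, and the triangle of integration has area $(\tau_i-\tau_j)^2/2$.
\end{proof}

\begin{lemma}[Localization]\label{lem:ims}
Let $H=D-J$ with $D$ diagonal, and let $\delta=\min_{\emptyset\ne S\in\cS}\lmin(H_{SS})-\lmin(H)$. There is a unit vector $u\ge0$ such that $\delta\sum_iu_i^2\phi_i^2\le\cE_u(\phi)$ for every $\phi$ supported in a member of $\cS$.
\end{lemma}

\begin{proof}
Since $J$ has nonnegative entries, $\lmin(H)$ has a unit eigenvector $u\ge0$. For $y_i=u_i\phi_i$, the eigenvalue equation gives $y^\top Hy=\lmin(H)\|y\|^2+\cE_u(\phi)$. If $\phi$ is supported in $S$, the left side is at least $\lmin(H_{SS})\|y\|^2$.
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:dense}}

Let $p=k/n$, fix $x$ and $y$, and draw a uniformly random coalition $S$ of size $k$. Put $w_i=x_i+(y_i-x_i)/p$ for $i\in S$, and $w_i=x_i$ otherwise. Then $\E w=y$ and $\E\|w-y\|^2=\frac{1-p}{p}\|x-y\|^2$. The PL inequality on $S$ and smoothness at $y$ give
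\[
f(x)-\frac{p}{2\mu}\|\nabla f(x)\|^2\le\E f(w)\le f(y)+\frac{L(1-p)}{2p}\|x-y\|^2.
\]
If $\rho>0$, Lemma~\ref{lem:tight} applies with $A=p/\mu$ and $B=L(1-p)/p$, and $1/A-B=\rho$.

For sharpness, take scalar players and $H_a=LI-(L-a)\one\one^\top/n$ with $a\in[0,L]$. Its eigenvalues are $L$ and $a$. Each $k\times k$ principal submatrix has least eigenvalue $L-(L-a)p$. If $\rho>0$ and $a=\rho$, this equals $\mu$, and the best PL constant of $\frac12x^\top H_\rho x$ is $\rho$. If $\rho\le0$ and $a=0$, it is at least $\mu$. In that case $\frac12x^\top H_0x-\one^\top x$ has no critical point, and hence no NE.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

For $0<t<N$, the points $z(t)$ and $z^\tau(t)$ differ only on $\{i:\tau_i>0\}$. For $t<0$, we have $z(t)=x$, and the two points differ only on $\{i:\tau_i>-t\}$. For $t>N$ they coincide. Hence
\[
2\mu\big[f(z(t))-f(z^\tau(t))\big]\le
\begin{cases}
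\sum_{i:\tau_i>-t}g_i^2,&t<0,\\
\sum_{i:\tau_i>0}v_i(t)^2,&0<t<N,\\
0,&t>N.
\end{cases}
\]
Integrate over $t\in\R$. The right side gives $\sum_i\tau_ig_i^2+\sum_{i:\tau_i>0}u_i^2$. By Lemma~\ref{lem:stagger}, the left side gives at least $\mu\big[2\sum_i\tau_iu_i^2-\cE_u(\tau)\big]$. This is \eqref{eq:key}.\qed

\subsection{Proof of Theorem~\ref{thm:network}}

\textbf{Part (a).} Fix $x$ and $N$, and take $u$ and $g$ from Lemma~\ref{lem:key}. By Lemma~\ref{lem:flow}, it suffices to show that $\|g\|^2\ge2\rho\|u\|^2$. We may assume $u\ne0$. Put $b_i=2u_i^2-g_i^2/\mu$ and fix $c>0$.

\medskip\noindent\textbf{Step 1: a quadratic inequality on each coalition.} Let $\phi\ge0$ be supported in some $S\in\cS$. For $\theta>0$, define $\tau^\theta_i=c\log_+(\phi_i/\theta)$, where $\log_+s=\log\max\{s,1\}$. Since $\cS$ is closed under subsets, \eqref{eq:key} holds for $\tau^\theta$. We integrate it against $\theta\,d\theta$. For $a\ge0$,
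\[
\int_0^\infty\log_+(a/\theta)\,\theta\,d\theta=\frac{a^2}{4},\qquad\int_0^\infty\one_{\{a>\theta\}}\,\theta\,d\theta=\frac{a^2}{2}.
\]
For $a\ge a'\ge0$, we have $\log_+(a/\theta)-\log_+(a'/\theta)=\int_{a'}^a\one_{\{s>\theta\}}\,ds/s$. Cauchy--Schwarz therefore gives
\[
\int_0^\infty\big(\log_+(a/\theta)-\log_+(a'/\theta)\big)^2\theta\,d\theta\le(a-a')\int_{a'}^a\frac1{s^2}\int_0^s\theta\,d\theta\,ds=\frac{(a-a')^2}{2}.
\]
Consequently $\frac c4\sum_ib_i\phi_i^2\le\frac{c^2}{2}\cE_u(\phi)+\frac1{2\mu}\sum_iu_i^2\phi_i^2$, that is,
\begin{equation}\label{eq:Q}
Q(\phi):=\cE_u(\phi)+\sum_i\Big(\frac{u_i^2}{c^2\mu}-\frac{b_i}{2c}\Big)\phi_i^2\ge0.
\end{equation}
Since $Q(\phi)\ge Q(|\phi|)$, this holds for every real $\phi$ supported in $S$.

\medskip\noindent\textbf{Step 2: comparison with a quadratic game.} Let $U=\{i:u_i>0\}$. For $i\notin U$, continuity gives $g_i=0$, so $Q$ does not depend on $\phi_i$. Define a diagonal matrix $D^M$ by
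\[
D^M_{ii}=\frac{(Ju)_i}{u_i}+\frac1{c^2\mu}-\frac{b_i}{2cu_i^2}\quad(i\in U),\qquad D^M_{ii}=M\quad(i\notin U).
\]
Then $Q(\phi)=y^\top(D^M-J)y$ for $y_i=u_i\phi_i$. By \eqref{eq:Q}, the principal submatrix of $D^M-J$ on $S\cap U$ is positive semidefinite for every $S\in\cS$. Hence $\liminf_{M\to\infty}\lmin((D^M-J)_{SS})\ge0$ for every nonempty $S\in\cS$. Definition~\ref{def:lambda} now gives $\liminf_{M\to\infty}\lmin(D^M-J)\ge-\lambda$. Since $u^\top(D^M-J)u=Q(\one)$ for every $M$,
\[
-\lambda\|u\|^2\le Q(\one)=\frac{\|u\|^2}{c^2\mu}-\frac{\|u\|^2}{c}+\frac{\|g\|^2}{2c\mu}.
\]
Thus $\|g\|^2\ge2(\mu-c\lambda\mu-1/c)\|u\|^2$. Taking the supremum over $c>0$ gives $\|g\|^2\ge2\rho\|u\|^2$.

By Lemma~\ref{lem:flow}, $f$ is $\rho$-PL and has a minimizer, which is a NE. Every NE is a critical point, and therefore a minimizer.

\medskip\noindent\textbf{Part (b).} Use Definition~\ref{def:lambda} and shift $D$ by a multiple of the identity. This gives $\epsilon>0$ and $H=D-J$ with $\lmin(H)=0$ and $H_{SS}\succeq(\mu+\epsilon)I$ for all $S\in\cS$. Let $v\ne0$ satisfy $Hv=0$. The potentials
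\[
\tfrac12x^\top Hx-v^\top x\qquad\text{and}\qquad\tfrac12x^\top(H-\epsilon I)x
\]
satisfy Assumption~\ref{as:J} and are $\mu$-strongly convex on every member of $\cS$. The first has no critical point. For the second, the origin is both a NE and a strict saddle.\qed

\subsection{Proof of Proposition~\ref{prop:sqrt}}

All constants in this proof are independent of $m$ and $n$. Define $h$ by $h(0)=0$ and $h'(s)=1+\frac{(s-1)^2}{1+(s-1)^2}$. Put
\[
V=h^2/2,\qquad R=(V')^2-2V=2V\big((h')^2-1\big).
\]
Then $R\ge0$, and $R$ vanishes only at $0$ and $1$. Outside any fixed neighbourhood of $1$, we have $V\le CR$.

Choose a smooth $\psi\ge0$ supported in $[1/2,3/2]$, with $\psi(1)=1$ and $V'\psi'=\psi$ near $1$. This is possible because $V'(1)>0$. The function $V'\psi'-\psi$ has compact support avoiding $0$ and $1$. Hence
\begin{equation}\label{eq:psi}
|V'\psi'-\psi|\le CR,\qquad\psi\le CV.
\end{equation}
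Let $\Lambda$ be the graph Laplacian of the cycle and let $y_i=\psi(x_i)$. For a small constant $\eta>0$, define
\[
f(x)=\sum_iV(x_i)+\frac\eta2\,y^\top\Lambda y.
\]
Assumption~\ref{as:J} holds with $J_0=\eta\|\psi'\|_\infty^2$. We have $f^\star=0$ and $\|\nabla f(\one)\|^2=2f(\one)>0$, so the PL constant of $f$ is at most $1$.

Let $|S|\le m$. Write $y=a+b$, with $a$ supported in $S$ and $b$ supported outside $S$. Setting the players of $S$ to zero lowers $f$ by
\[
\Gamma=\sum_{i\in S}V(x_i)+\frac\eta2\,a^\top\Lambda(a+2b).
\]
The entries of $\Lambda a$ and $\Lambda b$ are bounded. So for small $\eta$, \eqref{eq:psi} gives $0\le\Gamma\le2\sum_{i\in S}V(x_i)$ at every $x$. In particular, zero is a joint best response of $S$. Also by \eqref{eq:psi}, for small $\eta$,
\[
(\nabla_if)^2\ge V'(x_i)^2+2\eta V'(x_i)\psi'(x_i)(\Lambda y)_i\ge2V(x_i)+\tfrac12R(x_i)+2\eta\,y_i(\Lambda y)_i.
\]
Summing over $S$ gives
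\[
\|\nabla_Sf\|^2\ge2\Gamma+X,\qquad X:=\frac12\sum_{i\in S}R(x_i)+\eta\,a^\top\Lambda a.
\]
It remains to show that $\sum_{i\in S}V(x_i)\le CmX$.

The players of $S$ with $\psi(x_i)<3/4$ contribute at most $CX$, because $V\le CR$ there. The others contribute at most $Cm$, so it suffices to show that $X$ is at least a positive constant whenever such a player exists. In that case, since $S\ne[n]$, some edge $\{i,j\}$ has $a_i\ge3/4>a_j$. If $a_j\le1/4$, then $X\ge\eta/4$. Otherwise $j\in S$, and $x_j$ lies in the compact set $\{1/4\le\psi\le3/4\}$, on which $R$ is positive. This proves the claim, and $\|\nabla_Sf\|^2\ge2(1+c/m)\Gamma$ follows.\qed

\subsection{Proof of Corollary~\ref{cor:bcd}}

Smoothness gives $\E[f(x^{t+1})\mid x^t]\le f(x^t)-\frac{\alpha}{2n}\|\nabla f(x^t)\|^2$. Apply \eqref{eq:PL}, iterate, and use $F-G_F\le n(f-f^\star)$.\qed

\subsection{Proof of Theorem~\ref{thm:cbr}}

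Given the partition, let $Z$ be the set of frozen players. Put $\chi_i=\min\{1,\operatorname{dist}(i,Z)/r\}$, where the distance may be infinite. If the ball of radius $r$ around $i$ lies in one part, then $\chi_i=1$. Moreover, $\chi$ changes by at most $1/r$ across an edge. Thus, for every $u\ge0$,
\begin{equation}\label{eq:chi}
\Pr(\chi_i=1)\ge\frac12,\qquad\cE_u(\chi)\le\frac{\Delta}{2r^2}\|u\|^2.
\end{equation}
Apply Lemma~\ref{lem:ims} to the restriction of $\chi$ to each part, and add the results. The right sides sum to $\cE_u(\chi)$, because $\chi$ vanishes at both ends of every edge between parts. Taking expectations gives $\delta/2\le\Delta/(2r^2)$. Hence $\lambda(J,\cS)\le\Delta/r^2$.

Under the further hypotheses, $\lambda(J,\cS)\le\mu/16$, so $f$ is $\mu/2$-PL by Theorem~\ref{thm:network}. The minima in Algorithm~\ref{alg} are attained, by Lemma~\ref{lem:flow} applied to each coalition. Unfrozen players of different parts are not adjacent, so $f$ separates over the parts once $Z$ is fixed. Therefore $x^{t+1}$ minimizes $f$ among all points that agree with $x^t$ on $Z$.

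Take the stopped trajectory from $x^t$ with $N=2/\mu$, and let $\tau=2N\chi$. For $s\in[-N,0]$, we have $z(s)=x^t$, and $z^\tau(s)$ agrees with $x^t$ on $Z$. If $\chi_i=1$, then $[s,s+\tau_i]\supseteq[0,N]$. Averaging Lemma~\ref{lem:stagger} over $s\in[-N,0]$ and using \eqref{eq:chi}, we obtain
\[
f(x^t)-f(x^{t+1})\ge\sum_{i:\chi_i=1}u_i^2-2N\cE_u(\chi)\ge\sum_{i:\chi_i=1}u_i^2-\frac18\|u\|^2.
\]
The vector $u$ does not depend on the partition, so the expected decrease is at least $\frac38\|u\|^2$. By \eqref{eq:length}, $\|u\|^2\ge(1-e^{-2})(f(x^t)-f^\star)$. Finally, $\frac38(1-e^{-2})>0.3$.\qed

\section{Details of the Application Section}

\subsection{Proof of Corollary~\ref{cor:single}}

Change $x$ into $y$ one block at a time, and put $a_i=\|x_i-y_i\|$. By Assumption~\ref{as:J}, the $i$-th change in $f$ differs from $f(y_i,x_{-i})-f(x)$ by at most $a_i\sum_{j<i}J_{ij}a_j$. The $n$-sided PL condition then gives
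\[
f(x)-f(y)\le\frac{\|\nabla f(x)\|^2}{2\mu}+\frac12a^\top Ja\le\frac{\|\nabla f(x)\|^2}{2\mu}+\frac{\lmax(J)}{2}\|x-y\|^2.
\]
Apply Lemma~\ref{lem:tight} with $A=1/\mu$, and let $B$ decrease to $\lmax(J)$.\qed

\subsection{Proof of Corollary~\ref{cor:lattice}}

Put $\beta=\pi/(m+1)$. The largest adjacency eigenvalue is $2q$ for the torus and $2q\cos\beta$ for a box. So $D=0$ gives $\lambda(J,\cS)\ge2qJ_0(1-\cos\beta)$.

For the reverse bound, let $\phi$ be the unit vector that is proportional to $\prod_{a=1}^q\sin(\beta i_a)$ on $\{1,\dots,m\}^q$ and vanishes elsewhere. Sum Lemma~\ref{lem:ims} over all translates of $\phi$. The squares sum to $1$ at each vertex, and the squared differences sum to $2(1-\cos\beta)$ on each edge. Since $\sum_{\text{edges}}u_iu_j\le q$, we get $\delta\le2qJ_0(1-\cos\beta)$.

Now let $q=1$. For $c>0$, put $\tau_i=c\,i(m+1-i)$ for $1\le i\le m$, and $\tau_i=0$ elsewhere. The sets $\{i:\tau_i>s\}$ are arcs of at most $m$ players. With $M=m(m+1)(m+2)/6$,
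\[
\sum_i\tau_i=cM,\qquad\sum_i(\tau_{i+1}-\tau_i)^2=2c^2M.
\]
Sum \eqref{eq:key} over all rotations of $\tau$, and use $\sum_iu_iu_{i+1}\le\|u\|^2$. This gives
\[
cM\Big(2\|u\|^2-\frac{\|g\|^2}{\mu}\Big)\le\Big(2c^2MJ_0+\frac m\mu\Big)\|u\|^2.
\]
The choice $c^2=m/(2MJ_0\mu)$ yields $\|g\|^2\ge2(\mu-\sqrt{\lambda_m\mu})\|u\|^2$, and Lemma~\ref{lem:flow} completes the proof.\qed

\end{document}
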